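\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Tcal}{\mathcal{T}}

\title{Nearly Optimal Stochastic Portfolio Selection\\
in Linear Time Using Mini-Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known algorithms for online portfolio selection trade speed against
accuracy. Those with logarithmic regret take at least quadratic time per
round, and those that take linear time have regret bounds that grow like
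the square root of the horizon. We show that this trade-off disappears for
i.i.d.\ inputs. For $n$ assets and an arbitrary distribution of returns,
our \emph{anchored mini-batch} algorithm has expected regret $\tilde O(n)$.
It reads each input once, in amortized time proportional to its number of
nonzero entries, and stores $\tilde O(n)$ numbers. No bound on gradients or
on a condition number is assumed. The algorithm can be distributed, and the
network latency enters its regret additively. For the corresponding
optimization problem, which includes maximum-likelihood estimation of
mixture weights, it reaches accuracy $\epsilon$ in time
$\tilde O(n^2/\epsilon)$, improving on the $\tilde O(n^2/\epsilon^2)$ time
of earlier stochastic first-order methods.
\end{abstract}

\section{Introduction}

The logarithmic loss arises when we invest for long-run growth, combine
probabilistic forecasts, or fit the weights of a mixture model. The number
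of assets or mixture components is often too large for a second-order
method, and the data may arrive too quickly to be stored. In this paper we
ask how much accuracy must be given up by an algorithm that can afford
little more than reading each input.

We begin with the definition of the problem. Inputs $z_1,z_2,\ldots$ are
drawn independently from an unknown distribution on
$\reals^n_+\setminus\{0\}$. Before $z_i$ is revealed, we choose a portfolio
$w_i$ in the probability simplex $W\subset\reals^n$. The loss function is
$f(w,z)=-\log\inner{w,z}$, and the regret after $m$ inputs is
\[
R(m)=\sum_{i=1}^m\bigl(f(w_i,z_i)-f(w^\star,z_i)\bigr),
\]
where $w^\star$ minimizes $F(w)=\E_z[f(w,z)]$ over $W$. Rescaling an input
changes neither the regret nor our algorithm, so we normalize each input to
have largest entry $1$. We assume nothing else about the distribution. In
particular, entries may be zero, in which case $f$ is neither Lipschitz nor
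smooth on $W$.

We also consider the distributed model of \citet{DGSX12}, in which the
stream is split evenly among $k$ nodes. The nodes can add up their local
vectors with a vector-sum operation, and $\mu$ further inputs must be served
while one such operation is under way. A single processor is the case
$k=1$, $\mu=0$.

Existing solutions fall into two groups. The universal portfolio of
\citet{Cover91} and the algorithm of \citet{JOG22} have the optimal regret
$O(n\log m)$, but even the latter spends order $n^2m$ operations on a
round. Soft-Bayes \citep{OLL17} spends $O(n)$ operations on a round, but its
regret bound is $\tilde O(\sqrt{nm})$. (The notation $\tilde O$ hides
polylogarithmic factors.) \citet{vanErven20} posed the design of a fast
algorithm with optimal regret as an open problem, for arbitrary input
sequences. To our knowledge, linear time and logarithmic regret have not
been achieved together even for i.i.d.\ inputs.

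We settle the i.i.d.\ case, up to logarithmic factors, with the
\emph{anchored mini-batch} (AMB) algorithm. It has the following properties:
\begin{itemize}
\item On one processor its expected regret is $\tilde O(n)$. It makes a
single pass, stores $\tilde O(n)$ numbers, and spends $O(\norm{z}_0)$
amortized operations on an input $z$ with $\norm z_0$ nonzero entries.
\item In the distributed model its expected regret is $\tilde O(n+k+\mu)$.
\item As an optimization method, it finds a portfolio with expected
optimality gap $\epsilon$ from $\tilde O(n/\epsilon)$ samples.
\end{itemize}

Our starting point is the key idea of \citet{DGSX12}. The regret of a
gradient method on a smooth loss splits into a deterministic term and a
variance term. Averaging $b$ gradients at one predictor divides the variance
by $b$, and it costs only an additive $O(b)$ in regret. For the logarithmic
loss, a regret of order $n$ is unavoidable, so batches of size about $n$ are
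affordable. We show that batches of this size offset the factor $n$ in the
variance of a suitable multiplicative update.

This alone would not give logarithmic regret, because the variance does not
vanish at $w^\star$. We therefore also average a much larger batch at a
single point, the \emph{anchor}, and use it as a control variate
\citep{JZ13}. The difficulty is that gradients at the anchor are
heavy-tailed, and a nearly optimal anchor may give enormous weight to rare
inputs. We deal with this in two ways. First, we truncate each coordinate of
the control variate at a level that follows the current iterate, and we
store the batch averages for all dyadic levels. Second, we form the next
anchor by averaging a few independent runs. This converts a tail bound that
holds in expectation for each portfolio into one that holds for all
portfolios at once.

Section~\ref{sec:variance} develops variance bounds for the logarithmic
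loss. Section~\ref{sec:epoch} describes one epoch of the AMB algorithm and
shows that it improves the anchor by a constant factor.
Section~\ref{sec:online} gives the serial and distributed regret bounds, and
Section~\ref{sec:opt} treats stochastic optimization. Earlier work is
discussed in Section~\ref{sec:related}, and open questions in
Section~\ref{sec:conclusions}. Two technical lemmas are proved in the
appendices.

\section{Variance Bounds for the Logarithmic Loss}\label{sec:variance}

Let $n\ge2$, let the horizon $m\ge 2$ be known, and set
\[
L=\lceil\log_2(mn)\rceil,\qquad a=2^{-L},\qquad Q=[a,1]^n .
\]
Thus $na\le 1/m$. The algorithm has a parameter $\theta\in(0,1/2]$, which we
will fix as a small absolute constant. The symbol $\lesssim$ hides absolute
constants that do \emph{not} depend on $\theta$, whereas the constants in
$O(\cdot)$ may depend on $\theta$. We write $|u|$ for the $\ell_1$ norm,
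$\one$ for the all-ones vector, and $\ind$ for an indicator.

\subsection{Removing the Simplex Constraint}

It is convenient to work with unnormalized portfolios $u\in Q$. Define
\[
G(u)=F(u)-F(w^\star)+|u|-1,\qquad
r(u)=\E_z\Bigl[\frac{z}{\inner{u,z}}\Bigr],\qquad
x_u(z)=\frac{\inner{u,z}}{\inner{w^\star,z}} .
\]
The function $G$ is convex, and $\nabla G(u)=\one-r(u)$. The optimality
conditions for $w^\star$ give $r_j(w^\star)\le1$ for every $j$
\citep[Theorem~16.2.1]{CT06}, so $s=\one-r(w^\star)$ lies in $[0,1]^n$. With
$h(x)=x-1-\log x$, direct substitution shows that
\begin{align}
G(u)&=\E_z h(x_u)+\inner{s,u}=F(u/|u|)-F(w^\star)+h(|u|),\label{eq:G}\\
\inner{\nabla G(w),w-u}&=G(w)-G(u)
+\E_z h\Bigl(\frac{\inner{u,z}}{\inner{w,z}}\Bigr).\label{eq:bregman}
\end{align}
We will use the elementary inequalities
\begin{equation}\label{eq:h}
h(x)\ge(\sqrt x-1)^2\ge\frac{(x-1)^2}{2(x+1)},\qquad
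h(x)\ge\frac{(x-2)_+}{2}.
\end{equation}
It follows that $G(u)$ bounds the optimality gap of the portfolio $u/|u|$,
and that $|u|\le 2+2G(u)$. The point $u^\star\in Q$ with coordinates
$\max\{w^\star_j,a\}$ satisfies $G(u^\star)\le na\le 1/m$.

\subsection{Anchors}

Fix an anchor $v\in Q$, and write
\[
Z=\frac{z}{\inner{v,z}},\qquad \rho_u=\inner{u,Z},\qquad
\varphi(t)=\min\{t^2,|t|\},\qquad d(u)=\E_z\,\varphi(\rho_u-1).
\]
We have $Z_j\le1/a$, and $\rho_u\le1/a$ for $u\in Q$. The function $\varphi$
satisfies
\[
|t|\le1+\varphi(t),\qquad \varphi(2t)\le4\varphi(t),\qquad
\varphi(t+t')\le4\varphi(t)+4\varphi(t').
\]

Our variance bounds are expressed in terms of $d$. This quantity is not
controlled by $G(u)+G(v)$, since a rare event on which $\rho_u$ is large
contributes little to either gap. We therefore measure an anchor by a
potential that includes the upper tails of these ratios:
\begin{equation}\label{eq:V}
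V(v)=G(v)+\frac{X(v)}{128},\qquad
X(v)=\max_{u\in Q}\Bigl[\E_z\Bigl(\frac{\inner{u,z}}{\inner{v,z}}-16\Bigr)_+
-32\,G(u)\Bigr]_+ .
\end{equation}
Note that $V(v)\lesssim 1/a$ for every $v\in Q$.

\begin{lemma}\label{lem:anchor}
For all $u,v\in Q$,
\[
d(u)\lesssim G(u)+V(v),\qquad
\sum_{j=1}^n\bigl(1+r_j(v)\bigr)\Bigl(u_j+\frac1n\Bigr)\lesssim1+G(u)+V(v).
\]
\end{lemma}

\begin{proof}
We have $\rho_u=x_u/x_v$. If both $x_u$ and $x_v$ lie in $[1/2,2]$, then
\eqref{eq:h} gives
$(\rho_u-1)^2\le4(x_u-x_v)^2\le48\,(h(x_u)+h(x_v))$. Otherwise
$h(x_u)+h(x_v)\ge1/6$. In either case,
\[
\varphi(\rho_u-1)\le15\min\{(\rho_u-1)^2,1\}+(\rho_u-16)_+
\lesssim h(x_u)+h(x_v)+(\rho_u-16)_+ .
\]
Taking expectations proves the first claim. Consequently,
\[
\inner{\one+r(v),u}=|u|+\E_z\rho_u\le4+2G(u)+d(u)\lesssim1+G(u)+V(v).
\]
For the second claim, apply this bound to $u$ and to
$u'=(u^\star+\one/n)/2\in Q$. The latter satisfies $u'\ge\one/(2n)$. It also
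satisfies $u'\ge w^\star/2$, so $G(u')\le\log2+na\le2$.
\end{proof}

\subsection{A Truncated Control Variate}

Let $\Tcal=\{4,8,16,\ldots,4/a\}$. For a scalar $y\in[a,1]$, let $\tau(y)$
be the element of $\Tcal$ with $4\le y\,\tau(y)<8$. For $\tau\in\Tcal$ and a
vector $y\in Q$, define
\[
c_j^\tau(z)=Z_j\,\ind[Z_j\le\tau],\qquad c_j(y,z)=c_j^{\tau(y_j)}(z).
\]
We will subtract $c(y,z)$ from the negative gradient of $f$ at the midpoint
of $v$ and $y$. The next lemma bounds what remains.

\begin{lemma}\label{lem:variance}
Let $u,y\in Q$ and $w=(v+y)/2$. For every input $z$,
\begin{align}
\sum_{j=1}^n y_j^2\Bigl(\frac{z_j}{\inner{w,z}}-c_j(y,z)\Bigr)^2
&\le11\,\varphi(\rho_y-1),\label{eq:var}\\
\varphi\bigl(\inner{y-u,c(y,z)}\bigr)
&\lesssim\varphi(\rho_y-1)+\varphi(\rho_u-1).\label{eq:pair}
\end{align}
\end{lemma}

\begin{proof}
Observe that $z_j/\inner{w,z}=2Z_j/(1+\rho_y)$.

Suppose that $\rho_y\le4$. Then $y_jZ_j\le4$ for all $j$, so $c(y,z)=Z$. The
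sum in \eqref{eq:var} is at most
$\rho_y^2(1-\rho_y)^2/(1+\rho_y)^2\le3\varphi(\rho_y-1)$. Also
$\inner{y-u,c(y,z)}=(\rho_y-1)-(\rho_u-1)$, which gives \eqref{eq:pair}.

Suppose now that $\rho_y>4$, so that
$\varphi(\rho_y-1)\ge\frac34\rho_y>3$. Both $y_jz_j/\inner{w,z}$ and
$y_jc_j(y,z)$ lie in $[0,\min\{8,y_jZ_j\}]$. Hence the sum in \eqref{eq:var}
is at most $8\rho_y\le11\varphi(\rho_y-1)$. Finally,
$|\inner{y-u,c(y,z)}|\le\rho_y+\rho_u\le\rho_y+2+\varphi(\rho_u-1)$, which
gives \eqref{eq:pair}.
\end{proof}

\section{Improving the Anchor using Mini-Batches}\label{sec:epoch}

The AMB algorithm works in epochs, each of which replaces the anchor $v$ by
a new anchor $v^+$. An epoch has a batch size $b\ge nL$ and a length
$T\ge T_0$, and we set
\[
T_0=\Bigl\lceil\frac{32L}{\theta^2}\Bigr\rceil,\qquad J=16L,\qquad
M=JTb,\qquad \beta=\frac{32L}{\theta^2M}.
\]
These choices ensure that $\beta\le1/n$.

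The update rule is mirror descent. Its mirror map acts as the entropy on
coordinates above $1/n$, and as a logarithmic barrier on those below $1/n$.
Specifically, $\psi:(0,\infty)\to\reals$ is defined by $\psi(1/n)=0$ and
\[
\psi'(y)=\begin{cases}\log(ny)&\text{if }y\ge1/n,\\
1-1/(ny)&\text{if }y\le1/n.\end{cases}
\]
Thus $\psi''(y)=\gamma(y)/y$, where $\gamma(y)=\max\{1,1/(ny)\}$. The
function $\psi'$ is a bijection onto $\reals$ with a closed-form inverse.

Algorithm~\ref{alg:epoch} describes an epoch. Its first phase summarizes $M$
inputs in a \emph{table} of $n(L+2)$ averages. Its second phase makes $J$
independent runs of mini-batch mirror descent, all using this table.

\begin{algorithm}[t]
\KwIn{anchor $v\in Q$, batch size $b$, length $T$}
receive $M$ inputs, and let $\hat\E$ denote the average over them\;
$\hat c_j^{\,\tau}:=\hat\E[c_j^\tau]+\beta\tau$ and
$B_j:=1+\hat\E[\min\{Z_j,1/\beta\}]$, for all $j$ and all $\tau\in\Tcal$\;
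\For{$\ell=1,\ldots,J$}{
  $y_1:=\one/n$\;
  \For{$t=1,\ldots,T$}{
    $w_t:=(v+y_t)/2$\;
    receive $b$ new inputs $z^{(1)},\ldots,z^{(b)}$\;
    $\displaystyle g_{t,j}:=\hat c_j^{\,\tau(y_{t,j})}-1+\frac1b\sum_{i=1}^b
      \Bigl(\frac{z^{(i)}_j}{\inner{w_t,z^{(i)}}}-c_j(y_t,z^{(i)})\Bigr)$,
      for all $j$\;
    $y_{t+1,j}:=(\psi')^{-1}\bigl(\psi'(y_{t,j})+\theta g_{t,j}/B_j\bigr)$,
      clipped to $[a,1]$, for all $j$\;
  }
  $\bar w^{(\ell)}:=\frac1T\sum_{t=1}^Tw_t$\;
}
\KwOut{$v^+=\frac1J\sum_{\ell=1}^J\bar w^{(\ell)}$}
\caption{One epoch of the anchored mini-batch algorithm.}
\label{alg:epoch}
\end{algorithm}

\begin{theorem}\label{thm:epoch}
Let $\theta$ be a sufficiently small absolute constant, and let $b\ge nL$,
$T\ge T_0$ and $M\le m$. For every $v\in Q$, the output of
Algorithm~\ref{alg:epoch} lies in $Q$ and satisfies
\[
\E[V(v^+)]\le\tfrac23V(v)+O(L/T).
\]
\end{theorem}

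The proof uses two lemmas, both stated under the assumptions of the theorem.
The first concerns the error of the table,
\[
e_j(y)=\hat c_j^{\,\tau(y_j)}-\E_z\,c_j(y,z).
\]
The iterates depend on the table, so this error must be bounded uniformly in
$y$.

\begin{lemma}\label{lem:table}
There are an event $\Ecal$ of probability at least $1-3a^8$ and a random
variable $\zeta\ge0$ with $\E\zeta=O(L/T)$, both determined by the first
phase, such that the following hold on $\Ecal$ for all $u,y\in Q$ and all
$j$:
\begin{enumerate}
\item[(i)] $B_j\lesssim1+r_j(v)$ and
$\E_z\min\{Z_j,\tau(y_j)\}\lesssim B_j\gamma(y_j)$;
\item[(ii)] $e_j(y)^2\lesssim\beta B_j\gamma(y_j)/y_j$;
\item[(iii)] $\inner{e(y),y-u}\lesssim\theta\,(d(y)+d(u))+\zeta$.
\end{enumerate}
\end{lemma}

The second lemma is a variance-based regret bound for one run. We write
$\E'$ for expectation conditional on the first phase, and put
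$\bar G=\frac1T\sum_t\E'G(w_t)$.

\begin{lemma}\label{lem:run}
On $\Ecal$, every $u\in Q$ satisfies
\[
\frac1T\sum_{t=1}^T\E'\inner{\nabla G(w_t),y_t-u}
\le\frac{\bar G+G(u)+V(v)}{100}+\zeta',
\]
where $\zeta'=O(\zeta+L/T)$ is nonnegative and does not depend on $u$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:table} and~\ref{app:run}.

\begin{proof}[Proof of Theorem~\ref{thm:epoch}]
All the points $w_t$, and hence $v^+$, lie in the convex set $Q$. Condition
on a first phase for which $\Ecal$ holds. Since $y_t-u=(w_t-u)+(w_t-v)$, two
applications of \eqref{eq:bregman}, together with \eqref{eq:h}, give
\[
\inner{\nabla G(w_t),y_t-u}\ge2G(w_t)-G(u)-G(v)
+\frac12\E_z\Bigl(\frac{\inner{u,z}}{\inner{w_t,z}}-2\Bigr)_+ .
\]
Let $\bar w$ be the output of one run, and define
$\pi(z)=\E'[1/\inner{\bar w,z}]$ for each fixed $z$. We average the last
display over $t$, take expectations, and apply Jensen's inequality to its
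last term. By Lemma~\ref{lem:run} and $G(v)\le V(v)$,
\begin{equation}\label{eq:key}
1.99\,\bar G+\tfrac12\E_z\bigl(\inner{u,z}\pi(z)-2\bigr)_+
\le1.01\bigl(G(u)+V(v)\bigr)+\zeta'\qquad\text{for all }u\in Q.
\end{equation}
Choosing $u=u^\star$ and using the convexity of $G$, we obtain
\begin{equation}\label{eq:newG}
\E'G(v^+)\le\bar G\le0.51\,V(v)+\zeta'+1/m .
\end{equation}

Next we bound $X(v^+)$. Call $z$ \emph{covered} if
$1/\inner{v^+,z}\le8\pi(z)$. Fix $z$. By Markov's inequality, each run
satisfies $\inner{\bar w^{(\ell)},z}\ge1/(2\pi(z))$ with probability at
least $1/2$. If at least a quarter of the runs do so, then $z$ is covered.
The runs are conditionally independent, so by Hoeffding's inequality $z$
fails to be covered with probability at most $e^{-J/8}\le a^2$.

Whether $z$ is covered does not depend on $u$. Therefore, simultaneously for
all $u\in Q$,
\[
\E_z\Bigl(\frac{\inner{u,z}}{\inner{v^+,z}}-16\Bigr)_+
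\le8\,\E_z\bigl(\inner{u,z}\pi(z)-2\bigr)_+
+\frac1a\Pr\nolimits_z[z\text{ is not covered}].
\]
By \eqref{eq:key}, the first term on the right is at most
$17G(u)+17V(v)+16\zeta'$. It follows that
\[
\E'X(v^+)\le17\,V(v)+16\,\zeta'+a .
\]
Combining this with \eqref{eq:newG}, and noting that $0.51+17/128<2/3$, we
get $\E'V(v^+)\le\frac23V(v)+O(\zeta+L/T)$ on $\Ecal$. The complement of
$\Ecal$ contributes $O(a^7)$ to $\E[V(v^+)]$, because $V\lesssim1/a$. Taking
the expectation over the first phase completes the proof.
\end{proof}

\section{Anchored Mini-Batches for Stochastic Online Prediction}
\label{sec:online}

We now chain the epochs together and account for the network.

\subsection{The AMB Algorithm}

The algorithm starts from $v_0=\one/n$. For $i=0,1,2,\ldots$, it applies
Algorithm~\ref{alg:epoch} to $v_i$ with length
\[
T_i=\bigl\lceil T_0\,(4/3)^{(i-2L)_+}\bigr\rceil ,
\]
and calls the result $v_{i+1}$. Throughout epoch $i$, every node predicts
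the portfolio $v_i/|v_i|$.

The inputs enter Algorithm~\ref{alg:epoch} only through sums. In the second
phase, each node accumulates $b/k$ terms of $g_t$, and one vector-sum of
length $n$ makes $g_t$ available everywhere. The table is assembled by $L+2$
such vector-sums. As in \citet{DGSX12}, the $\mu$ inputs that arrive during
a vector-sum count toward the regret but are otherwise ignored. Each node
performs the same $O(n)$-time update after each batch.

We count logarithms, exponentials and rounding as unit-cost operations.

\begin{theorem}\label{thm:regret}
Let $b$ be the smallest multiple of $k$ with $b\ge nL+\mu$. For every input
distribution, the AMB algorithm satisfies
\[
\E[R(m)]=O(bL^4)=O\bigl(n\log^5(mn)+(k+\mu)\log^4(mn)\bigr).
\]
Each node stores $O(nL)$ numbers. On a single processor, the total number of
operations is $O\bigl(nL+\sum_{i=1}^m\norm{z_i}_0\bigr)$.
\end{theorem}

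For comparison, running the universal portfolio separately on each node
gives the bound $\tilde O(kn)$. The theorem also holds if regret is measured
against the best portfolio in hindsight. Indeed, the universal portfolio
has expected cumulative loss at least $mF(w^\star)$, and its regret on every
sequence is at most $(n-1)\log(m+1)$ \citep{CO96}. So the two benchmarks
differ in expectation by at most this amount.

\begin{proof}
An epoch that ends within the first $m$ inputs has $M\le m$, so
Theorem~\ref{thm:epoch} applies to it. For each epoch $i$ that begins within
the horizon, we therefore have
\[
\E V(v_i)\le(2/3)^iV(v_0)+\sum_{i'<i}(2/3)^{i-1-i'}\,O(L/T_{i'}).
\]
Now $V(v_0)\lesssim1/a$ and $(2/3)^{2L}\le a$. Moreover, $T_0=O(L)$ and
$T_i/T_{i'}\le2(4/3)^{i-i'}$. Since $(2/3)(4/3)<1$, we conclude that
\begin{equation}\label{eq:rate}
\E\,G(v_i)\le\E V(v_i)=O(L/T_i)\qquad\text{for }i\ge2L .
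\end{equation}

Epoch $i$ spans $JT_ib+(L+2)\mu+JT_i(b+\mu)=O(LT_ib)$ inputs, all
independent of $v_i$. For $i\ge2L$, \eqref{eq:G} and \eqref{eq:rate} show
that its expected regret is $O(bL^2)$. Only $O(L)$ such epochs begin within
the horizon. The first $2L$ epochs span $O(bL^3)$ inputs in total. Every
prediction has coordinates at least $a/n$, so each of these inputs adds at
most $\log(n/a)=O(L)$ to the regret. This proves the regret bound.

To build the table, we add each nonzero $Z_j$ to a bucket indexed by $j$ and
by the least $\tau\in\Tcal$ with $Z_j\le\tau$. Prefix sums at the end of the
phase then give all the entries $\hat c_j^{\,\tau}$. Thus an input $z$ costs
$O(\norm z_0)$ operations in either phase. The remaining work is $O(n)$ per
batch and $O(nL)$ per epoch, and each batch contains at least $nL$ inputs.
Apart from the table, a node stores a constant number of vectors.
\end{proof}

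\subsection{Near-Optimality}

The following standard argument shows that the dependence on $n$ cannot be
improved beyond logarithmic factors. The same is true of the dependence on
$\mu$, for algorithms whose predictions lag behind the data by the latency.

\begin{proposition}
Let $\mu\ge0$, and suppose that each prediction $w_i$ depends only on
$z_1,\ldots,z_{i-\mu-1}$ and on independent randomness. Then
$\E[R(m)]=\Omega(\min\{m,n+\mu\})$ for some input distribution.
\end{proposition}

\begin{proof}
Form $q=\lfloor n/2\rfloor$ disjoint pairs of coordinates, and mark one
coordinate of each pair at random. Let $z$ be the basis vector of a uniformly
chosen marked coordinate. Write $j'$ for the partner of $j$. Jensen's
inequality gives, for $w\in W$,
\[
F(w)-F(w^\star)=\frac1q\sum_{j\text{ marked}}\log\frac1{qw_j}
\ge\frac1q\sum_{j\text{ marked}}\log\frac{w_j+w_{j'}}{w_j}.
\]
Each term on the right is nonnegative. Its conditional expectation is at
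least $\log2$ if the pair has not appeared among the inputs on which $w$
depends. For $i\le\mu+1+q/2$, at least half of the pairs are of this kind.
\end{proof}

\section{Stochastic Optimization}\label{sec:opt}

In stochastic optimization we only need a final portfolio with a small
optimality gap. We run the serial AMB algorithm with $b=nL$ on $m$ samples
and return its current prediction $\hat w$.

\begin{theorem}\label{thm:opt}
There is an absolute constant $C$ such that, for every input distribution
and every $m\ge CnL^4$,
\[
\E[F(\hat w)]-F(w^\star)\le\frac{CnL^3}{m}.
\]
Hence an expected gap of $\epsilon\in(0,1)$ is reached with
$\tilde O(n/\epsilon)$ samples, $\tilde O(n)$ memory, and an expected number
of operations
\[
\tilde O\bigl(n\,\E\norm z_0/\epsilon\bigr)\le\tilde O(n^2/\epsilon).
\]
\end{theorem}

\begin{proof}
The first $2L$ epochs use $O(nL^4)$ samples, which is at most $m/2$ when $C$
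is large. Let $i\ge2L$ be the epoch in progress at time $m$. The later
lengths grow geometrically, so $m/2=O(LT_ib)$. By \eqref{eq:G} and
\eqref{eq:rate}, the expected gap is $O(L/T_i)=O(bL^2/m)$.
\end{proof}

The rate is optimal up to the factor $L^3$. When the inputs are basis
vectors, the problem is to estimate a distribution on $n$ symbols in
Kullback--Leibler divergence, and the minimax risk is asymptotically
$(n-1)/(2m)$ \citep{BS04}.

We mention two applications. Given densities $p_1,\ldots,p_n$ and an
observation $\omega$, take $z=(p_1(\omega),\ldots,p_n(\omega))$.
Theorem~\ref{thm:opt} then yields, in one pass, a mixture whose expected
logarithmic loss is within $\tilde O(n/m)$ of that of the best mixture. The
model may be misspecified and the density ratios may be unbounded.

To maximize the average log-likelihood of $N$ stored inputs, we sample from
them with replacement. The standard guarantee for the EM iteration
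\citep{Cover84,CsT84} calls for $O(\log(n)/\epsilon)$ passes, that is,
$\tilde O(N/\epsilon)$ accesses to an input. Theorem~\ref{thm:opt} needs
$\tilde O(n/\epsilon)$ accesses, however large $N$ is.

\section{Related Work}\label{sec:related}

Most work on portfolio selection allows arbitrary input sequences. The
algorithms of \citet{LWZ18}, \citet{MR22} and \citet{ZAK22} have regret
$\tilde O(n^2)$, and that of \citet{JOG22} has regret $O(n\log m)$. None of
them runs in linear time. Their guarantees hold in a more general setting
than ours, and our proofs depend on the i.i.d.\ assumption.

The closest result is due to \citet{TCL24}, who minimize the expected
logarithmic loss by mini-batch dual averaging with a logarithmic barrier.
Like us, they need no bound on the gradients. Their method uses
$\tilde O(n/\epsilon^2)$ samples and $\tilde O(n^2/\epsilon^2)$ time, and
Theorem~\ref{thm:opt} improves both by a factor of $1/\epsilon$. Their method
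also applies to density matrices, which ours does not.

The logarithmic loss is exp-concave, and \citet{Koren13} asked whether the
rate $\tilde O(n/m)$ for such losses can be obtained with linear time per
sample. \citet{MG23} and \citet{WZZ25} reach accuracy $\epsilon$ in time
$\tilde O(n^3/\epsilon)$ with Newton-type methods. Their bounds assume
bounded gradients, and their algorithms store an $n\times n$ matrix. We treat
one particular loss, for which the gradient assumption fails.

Using a large batch as a control variate is the idea behind SVRG
\citep{JZ13}. \citet{FGKS15} gave a streaming version that competes with
empirical risk minimization once the sample size exceeds a threshold
governed by a condition number. Variance reduction has also been combined
with EM \citep{CZTZ18}, with a local guarantee, and with Bregman gradient
methods \citep{DEH21}, under an additional regularity condition on the
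mirror map. These results do not give a rate that is uniform over all input
distributions.

Several of our other ingredients also have precedents. Evaluating gradients
halfway between the iterate and the anchor is taken from \citet{AZ17}.
Mirror maps that combine the entropy with a logarithmic barrier appear in
\citet{BCL18}. The bias $\beta\tau$ plays the role of the optimistic bias in
Exp3.P \citep{ACFS02}, and Appendix~\ref{app:table} uses outlier removal in
the manner of \citet{DV04}. \citet{DGSX12} proposed averaging independent
copies of a mini-batch algorithm as a heuristic for short streams. Here a
similar averaging step is what controls the tails of the next anchor.

\section{Conclusions and Further Research}\label{sec:conclusions}

For i.i.d.\ inputs, portfolio selection admits nearly optimal regret at
essentially the cost of reading the data. The algorithm touches the inputs
only through mini-batch sums, so it can be distributed at an additive cost
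in regret.

Three questions remain. We have not tried to minimize the logarithmic
factors, and we do not know whether regret $O(n\log m)$ is possible in linear
time. Our truncation acts on coordinates, so a different device would be
needed for density matrices. Finally, our result does not address the
problem of \citet{vanErven20} for adversarial sequences, where a batch of
past inputs says nothing about future gradients.

\appendix

\section{Uniform Accuracy of the Table}\label{app:table}

In this appendix we prove Lemma~\ref{lem:table}. Since $M\le m$, we have
$a\le\beta\le1/n$. Let $p=n(L+1)$, and collect the normalized control
variates in the vector
\[
\Phi(z)=\bigl(c_j^\tau(z)/\tau\bigr)_{j,\tau}\in[0,1]^p .
\]
We split the input space into a rare set, on which we bound the error one
coordinate at a time, and its complement, on which no input has large
leverage. The split is used only in the analysis.

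\subsection{Removing Inputs of Large Leverage}

Let $\kappa=a^4$, let $S_0$ be the whole input space, and define
\[
H_i=\kappa I+\E_z[\Phi\Phi^\top\ind_{S_i}],\qquad
S_{i+1}=\{z\in S_i:\ \Phi(z)^\top H_i^{-1}\Phi(z)\le1/\beta\}.
\]
By the concavity of $\log\det$,
\[
\log\det H_i-\log\det H_{i+1}
\ge\operatorname{tr}\bigl(H_i^{-1}(H_i-H_{i+1})\bigr)
\ge\Pr[S_i\setminus S_{i+1}]/\beta .
\]
Moreover, $\kappa^p\le\det H_i\le(1+\kappa)^p$. Let $S=\bigcap_iS_i$, and
let $A$ be its complement. Summing over $i$ gives
\begin{equation}\label{eq:rare}
\Pr[A]\le\beta p\log(1+1/\kappa)\lesssim\beta nL^2 .
\end{equation}
Put $\Psi=\Phi\,\ind_S$ and $H=\lim_iH_i=\kappa I+\E_z[\Psi\Psi^\top]$.
Passing to the limit in the definition of $S_{i+1}$, we have
\begin{equation}\label{eq:leverage}
\Psi(z)^\top H^{-1}\Psi(z)\le1/\beta\qquad\text{for every }z.
\end{equation}
The set $A$ depends on $v$ and on the distribution, but not on the inputs of
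the epoch.

\subsection{Coordinatewise Bounds}

Let $U$ be a function of $z$ with values in $[0,\tau]$. Since
$8L/M=\theta^2\beta/4$, Bernstein's inequality shows that
\begin{equation}\label{eq:bernstein}
|\hat\E U-\E_zU|\le\theta\sqrt{\beta\tau\,\E_zU}+\beta\tau/2
\le\theta\,\E_zU+\beta\tau ,
\end{equation}
except with probability $2e^{-8L}\le a^{10}$. Let $\Ecal$ be the event that
\eqref{eq:bernstein} holds for all the functions $c_j^\tau$ and
$c_j^\tau\ind_A$, and for all the functions $\min\{Z_j,1/\beta\}$ with
$\tau=1/\beta$. There are at most $3p\le3/a^2$ of these, so
$\Pr[\Ecal]\ge1-3a^8$.

On $\Ecal$, since $\theta\le1/2$, we have $B_j\le2+2r_j(v)$ and
$\E_z\min\{Z_j,1/\beta\}\le2B_j$. Write $\tau_j=\tau(y_j)$, and note that
$\beta\tau_j\le8/(ny_j)\le8\gamma(y_j)$. Then
\[
\E_z\min\{Z_j,\tau_j\}\le\max\{1,\beta\tau_j\}\,\E_z\min\{Z_j,1/\beta\}
\le16B_j\gamma(y_j),
\]
which proves (i). By \eqref{eq:bernstein} and the last display,
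\[
e_j(y)^2\lesssim\beta\tau_j\bigl(\E_zc_j^{\tau_j}+\beta\tau_j\bigr)
\lesssim\beta\tau_jB_j\gamma(y_j).
\]
This proves (ii), because $\tau_j<8/y_j$.

\subsection{The Uniform Bound}

Let $\chi(z)=\inner{y-u,c(y,z)}$, so that $|\chi|\le1/a$. We have
$\chi=\inner{\omega,\Phi}$, where $\omega$ has the entry $\tau_j(y_j-u_j)$ in
position $(j,\tau_j)$ and zeros elsewhere. With $\xi=(\hat\E-\E_z)\Psi$,
\begin{equation}\label{eq:split}
\inner{e(y),y-u}=\sum_j(y_j-u_j)
\Bigl((\hat\E-\E_z)\bigl[c_j^{\tau_j}\ind_A\bigr]+\beta\tau_j\Bigr)
+\inner{\omega,\xi}.
\end{equation}

On $\Ecal$, the factor multiplying $y_j-u_j$ lies between
$-\theta\E_z[Z_j\ind_A]$ and $\theta\E_z[Z_j\ind_A]+2\beta\tau_j$. The sum in
\eqref{eq:split} is therefore at most
\begin{equation}\label{eq:onA}
\theta\,\E_z[(\rho_y+\rho_u)\ind_A]+16\beta n
\le\theta\,(d(y)+d(u))+4\Pr[A]+16\beta n .
\end{equation}

For the other term, define $q(z)=\Psi(z)^\top H^{-1}\xi$ and
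$\nu=\xi^\top H^{-1}\xi$. Neither depends on $u$ or $y$, and
$\E_zq^2\le\nu$. The definition of $H$ gives
\[
\inner{\omega,\xi}=\E_z[\chi q]+\kappa\,\omega^\top H^{-1}\xi .
\]
Since $H\succeq\kappa I$ and $\norm\omega_2^2\le16n/a^2$, the last term is
at most $\kappa\norm\omega_2^2+\nu\le16a+\nu$. When $|q|\le\theta$ we have
$|\chi q|\le\theta\varphi(\chi)+q^2/\theta$, as one sees by treating the
cases $|\chi|\le1$ and $|\chi|>1$ separately. Hence
\begin{equation}\label{eq:onS}
\inner{\omega,\xi}\le\theta\,\E_z\varphi(\chi)+\frac{2\nu}{\theta}+16a
+\frac1a\,\E_z\bigl[|q|\,\ind[|q|>\theta]\bigr].
\end{equation}
By \eqref{eq:pair}, $\E_z\varphi(\chi)\lesssim d(y)+d(u)$. Thus
\eqref{eq:split}--\eqref{eq:onS} prove (iii) with
\[
\zeta=4\Pr[A]+16\beta n+\frac{2\nu}\theta+16a
+\frac1a\,\E_z\bigl[|q|\,\ind[|q|>\theta]\bigr].
\]

It remains to bound $\E\zeta$. By the independence of the inputs,
$\E\nu\le\operatorname{tr}(H^{-1}\E_z[\Psi\Psi^\top])/M\le p/M$. For fixed
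$z$, the quantity $q(z)$ is the centered average of $M$ independent copies
of $\Psi(z)^\top H^{-1}\Psi(z')$, where $z'$ is a random input. By
\eqref{eq:leverage} and the definition of $H$, this variable has absolute
value at most $1/\beta$ and second moment at most $1/\beta$. So
$|q(z)|\le2/a$, and Bernstein's inequality gives
\[
\Pr[|q(z)|>\theta]\le2\exp(-M\beta\theta^2/4)=2e^{-8L}\le a^{10}.
\]
The last term of $\zeta$ therefore has expectation at most $2a^8$. Using
\eqref{eq:rare} and $M\ge16nL^2T$, we conclude that
$\E\zeta=O(nL^3/M)=O(L/T)$. \qed

\section{Regret of a Single Run}\label{app:run}

In this appendix we prove Lemma~\ref{lem:run}. Fix a first phase for which
$\Ecal$ holds, and let $\E_t$ denote expectation conditional on everything
before the $t$-th batch of the run. Then
\begin{equation}\label{eq:mean}
\E_tg_t=-\nabla G(w_t)+e(y_t).
\end{equation}
Let $D$ be the Bregman divergence of $y\mapsto\sum_jB_j\psi(y_j)$, and define
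the local norm
\[
\norm g_y^2=\sum_j\frac{y_j\,g_j^2}{B_j\gamma(y_j)} .
\]
Since $z_j/\inner{w_t,z}\le\min\{2Z_j,2/y_{t,j}\}$,
Lemma~\ref{lem:table}(i) gives
\begin{equation}\label{eq:width}
\frac{z_j}{\inner{w_t,z}}\le2\min\{Z_j,\tau(y_{t,j})\},\qquad
r_j(w_t)\lesssim B_j\gamma(y_{t,j}).
\end{equation}

\subsection{The Mirror Descent Inequality}

The point $y_{t+1}$ maximizes $\theta\inner{g_t,y}-D(y,y_t)$ over $Q$. Its
optimality condition and the three-point identity give
$\theta\inner{g_t,u-y_{t+1}}\le D(u,y_t)-D(u,y_{t+1})$. Summing over $t$,
\begin{equation}\label{eq:md}
\sum_{t=1}^T\inner{g_t,u-y_t}\le\frac{D(u,y_1)}{\theta}
+\sum_{t=1}^T\inner{g_t,y_{t+1}-y_t}.
\end{equation}
We have $\psi(1/n)=\psi'(1/n)=0$, and $\psi(u_j)\le L(u_j+1/n)$ on $[a,1]$.
Lemmas~\ref{lem:anchor} and~\ref{lem:table}(i) therefore imply
\begin{equation}\label{eq:radius}
D(u,y_1)\le L\sum_jB_j(u_j+1/n)\lesssim L\bigl(1+G(u)+V(v)\bigr).
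\end{equation}

Next we show that a step is unlikely to more than double any coordinate. We
drop the index $t$ from $y_t$, $w_t$ and $g_t$. By \eqref{eq:width} and
Bernstein's inequality, except with probability $a^{10}$,
\[
\frac1b\sum_{i=1}^b\frac{z_j^{(i)}}{\inner{w,z^{(i)}}}
\lesssim r_j(w)+\frac{L\,\tau(y_j)}b\lesssim B_j\gamma(y_j),
\]
where we used $b\ge nL$. Parts (i) and (ii) of Lemma~\ref{lem:table},
together with $\beta/y_j\le\gamma(y_j)$, give
$\hat c_j^{\,\tau(y_j)}\lesssim B_j\gamma(y_j)$. The other terms of $g_j$
are nonpositive. So, if $\theta$ is small enough, then with probability at
least $1-na^{10}$,
\[
\frac{\theta g_j}{B_j}\le\frac{\gamma(y_j)}2\le\psi'(2y_j)-\psi'(y_j)
\qquad\text{for all }j.
\]
The second inequality holds because $\psi''(x)\ge\psi''(y_j)(y_j/x)^2$ for
$x\ge y_j$.

On this event, the updated coordinate lies in $(0,2y_j]$ before clipping,
and $\psi''\ge\psi''(y_j)/4$ on this interval. Clipping only shortens the
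step, so $|y_{t+1,j}-y_j|\le4\theta|g_j|\,y_j/(B_j\gamma(y_j))$. Outside the
event, we use $|g_j|\lesssim1/a$ and $|y_{t+1,j}-y_j|\le1$. Altogether,
\begin{equation}\label{eq:stability}
\E_t\inner{g,y_{t+1}-y}\lesssim\theta\,\E_t\norm g_y^2+a .
\end{equation}

\subsection{The Second Moment of the Averaged Gradient}

By \eqref{eq:mean},
\[
\E_t\norm g_y^2\le\E_t\norm{g-\E_tg}_y^2+2\norm{e(y)}_y^2
+2\norm{\nabla G(w)}_y^2 .
\]
We bound the three terms in turn.

The local norm is a weighted Euclidean norm, so averaging $b$ independent
terms divides the variance by $b$. Its weights satisfy
$y_j/(B_j\gamma(y_j))\le ny_j^2$. Hence \eqref{eq:var} gives
\[
\E_t\norm{g-\E_tg}_y^2\le\frac{11n}b\,d(y)\lesssim d(y).
\]
Lemma~\ref{lem:table}(ii) gives $\norm{e(y)}_y^2\lesssim\beta n$.

For the third term, write $\nabla G(w)=s+(r(w^\star)-r(w))$. Since
$s\in[0,1]^n$ and $y\le2w$, we have $\norm s_y^2\le2\inner{s,w}\le2G(w)$.
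Let $z^\star=z/\inner{w^\star,z}$ and $x=x_w(z)$, so that
$r(w^\star)-r(w)=\E_z[z^\star(1-1/x)]$. By the Cauchy--Schwarz inequality,
\[
\bigl(r_j(w^\star)-r_j(w)\bigr)^2\le\bigl(r_j(w^\star)+r_j(w)\bigr)\,
\E_z\Bigl[z^\star_j\,\frac{(x-1)^2}{x(x+1)}\Bigr].
\]
The first factor on the right is $\lesssim B_j\gamma(y_j)$ by
\eqref{eq:width}, and $\inner{y,z^\star}\le2x$. Thus \eqref{eq:G} and
\eqref{eq:h} yield
\[
\norm{r(w^\star)-r(w)}_y^2\lesssim\E_z\frac{(x-1)^2}{x+1}\lesssim G(w).
\]

Finally, $\rho_y-1=2(\rho_w-1)$, so Lemma~\ref{lem:anchor} gives
\begin{equation}\label{eq:dy}
d(y)\le4d(w)\lesssim G(w)+V(v).
\end{equation}
Collecting these bounds,
\begin{equation}\label{eq:second}
\E_t\norm{g_t}_{y_t}^2\lesssim G(w_t)+V(v)+\beta n .
\end{equation}

\subsection{Completing the Proof}

For fixed $u\in Q$, \eqref{eq:mean} gives
\[
\E'\inner{\nabla G(w_t),y_t-u}
=\E'\inner{g_t,u-y_t}+\E'\inner{e(y_t),y_t-u}.
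\]
We bound the sum of the first terms by \eqref{eq:md}, \eqref{eq:radius},
\eqref{eq:stability} and \eqref{eq:second}. We bound the second terms by
Lemma~\ref{lem:table}(iii), Lemma~\ref{lem:anchor} and \eqref{eq:dy}. Since
$L/(\theta T)\le\theta$, the result is
\[
\frac1T\sum_{t=1}^T\E'\inner{\nabla G(w_t),y_t-u}
\lesssim\theta\bigl(\bar G+G(u)+V(v)\bigr)
+\frac{L}{\theta T}+\beta n+a+\zeta .
\]
The hidden constant does not depend on $\theta$. We may therefore fix
$\theta$ so that the coefficient of $\bar G+G(u)+V(v)$ is at most $1/100$.
Since $\beta n+a=O(L/T)$, the remaining terms are $O(\zeta+L/T)$. \qed

\begin{thebibliography}{99}

\bibitem[Allen-Zhu(2017)]{AZ17}
Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient
methods. In \emph{STOC}, 2017.

\bibitem[Auer et~al.(2002)]{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic
multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.

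\bibitem[Braess and Sauer(2004)]{BS04}
D.~Braess and T.~Sauer. Bernstein polynomials and learning theory.
\emph{Journal of Approximation Theory}, 128, 2004.

\bibitem[Bubeck et~al.(2018)]{BCL18}
S.~Bubeck, M.~B. Cohen, and Y.~Li. Sparsity, variance and curvature in
multi-armed bandits. In \emph{ALT}, 2018.

\bibitem[Chen et~al.(2018)]{CZTZ18}
J.~Chen, J.~Zhu, Y.~W. Teh, and T.~Zhang. Stochastic expectation
maximization with variance reduction. In \emph{NeurIPS}, 2018.

\bibitem[Cover(1984)]{Cover84}
T.~M. Cover. An algorithm for maximizing expected log investment return.
\emph{IEEE Transactions on Information Theory}, 30, 1984.

\bibitem[Cover(1991)]{Cover91}
T.~M. Cover. Universal portfolios. \emph{Mathematical Finance}, 1, 1991.

\bibitem[Cover and Ordentlich(1996)]{CO96}
T.~M. Cover and E.~Ordentlich. Universal portfolios with side information.
\emph{IEEE Transactions on Information Theory}, 42, 1996.

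\bibitem[Cover and Thomas(2006)]{CT06}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley,
second edition, 2006.

\bibitem[Csisz\'ar and Tusn\'ady(1984)]{CsT84}
I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating
minimization procedures. \emph{Statistics and Decisions}, Supplement~1, 1984.

\bibitem[Dekel et~al.(2012)]{DGSX12}
O.~Dekel, R.~Gilad-Bachrach, O.~Shamir, and L.~Xiao. Optimal distributed
online prediction using mini-batches. \emph{Journal of Machine Learning
Research}, 13:165--202, 2012.

\bibitem[Dragomir et~al.(2021)]{DEH21}
R.-A. Dragomir, M.~Even, and H.~Hendrikx. Fast stochastic Bregman gradient
methods: Sharp analysis and variance reduction. In \emph{ICML}, 2021.

\bibitem[Dunagan and Vempala(2004)]{DV04}
J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional
spaces. \emph{Journal of Computer and System Sciences}, 68, 2004.

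\bibitem[Frostig et~al.(2015)]{FGKS15}
R.~Frostig, R.~Ge, S.~M. Kakade, and A.~Sidford. Competing with the
empirical risk minimizer in a single pass. In \emph{COLT}, 2015.

\bibitem[J\'ez\'equel et~al.(2022)]{JOG22}
R.~J\'ez\'equel, D.~M. Ostrovskii, and P.~Gaillard. Efficient and
near-optimal online portfolio selection. arXiv:2209.13932, 2022.

\bibitem[Johnson and Zhang(2013)]{JZ13}
R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using
predictive variance reduction. In \emph{NIPS}, 2013.

\bibitem[Koren(2013)]{Koren13}
T.~Koren. Open problem: Fast stochastic exp-concave optimization. In
\emph{COLT}, 2013.

\bibitem[Luo et~al.(2018)]{LWZ18}
H.~Luo, C.-Y. Wei, and K.~Zheng. Efficient online portfolio with logarithmic
regret. In \emph{NeurIPS}, 2018.

\bibitem[Mhammedi and Gatmiry(2023)]{MG23}
Z.~Mhammedi and K.~Gatmiry. Quasi-Newton steps for efficient online
exp-concave optimization. In \emph{COLT}, 2023.

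\bibitem[Mhammedi and Rakhlin(2022)]{MR22}
Z.~Mhammedi and A.~Rakhlin. Damped online Newton step for portfolio
selection. In \emph{COLT}, 2022.

\bibitem[Orseau et~al.(2017)]{OLL17}
L.~Orseau, T.~Lattimore, and S.~Legg. Soft-Bayes: Prod for mixtures of
experts with log-loss. In \emph{ALT}, 2017.

\bibitem[Tsai et~al.(2024)]{TCL24}
C.-E. Tsai, H.-C. Cheng, and Y.-H. Li. Fast minimization of expected
logarithmic loss via stochastic dual averaging. In \emph{AISTATS}, 2024.

\bibitem[van Erven et~al.(2020)]{vanErven20}
T.~van Erven, D.~van der Hoeven, W.~Kot{\l}owski, and W.~M. Koolen. Open
problem: Fast and optimal online portfolio selection. In \emph{COLT}, 2020.

\bibitem[Wang et~al.(2025)]{WZZ25}
Y.-H. Wang, P.~Zhao, and Z.-H. Zhou. A simple, optimal and efficient
algorithm for online exp-concave optimization. arXiv:2512.23190, 2025.

\bibitem[Zimmert et~al.(2022)]{ZAK22}
J.~Zimmert, N.~Agarwal, and S.~Kale. Pushing the efficiency-regret Pareto
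frontier for online learning of portfolios and quantum states. In
\emph{COLT}, 2022.

\end{thebibliography}
\end{document}
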